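# Optimal-Dimension Convex Surrogates under Instance-Dependent Label Noise: A Label Screening Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex loss that is consistent for $K$-class classification needs $K-1$ outputs, which is expensive when $K$ is large. Fewer outputs suffice under Massart noise, where the noise may depend arbitrarily on the instance but the correct label leads every other label by a gap $h$. Two constructions are known. Random label embeddings use $O(h^{-2}\log K)$ outputs. Quantile losses use $O(1/h)$ outputs, but must be minimized to a precision polynomially small in $K$.

In this paper, we determine the optimal trade-off. Suppose a $[0,1]$-valued convex loss must yield the correct label whenever its excess conditional risk is below $1/R$. For every $R\ge(420/h)^6$, the least possible number of outputs is
$$\Theta\Big(\min\Big\{K,\ \frac1h\Big(1+\frac{\log K}{\log R}\Big)\Big\}\Big).$$
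The upper bound is attained by *SCALE (SCreened Adaptive Label Embedding)*, a single convex loss that shortlists $O(1/h)$ labels and embeds only the shortlist. The lower bound applies to every convex loss and every decoder. We also obtain $O(h^{-1}\log K)$ outputs with $R=O(h^{-2})$, whereas linear label embeddings need a nearly quadratic dependence on $1/h$ at any precision.

## 1 Introduction

Multi-class models are usually trained by minimizing a convex surrogate of the 0-1 loss. The model outputs a vector in $\mathbb R^d$, and a decoder turns that vector into a label. The dimension $d$ is the number of real-valued functions that must be fitted. Ramaswamy & Agarwal (2016) showed that consistency for all distributions forces $d\ge K-1$.

Their obstruction involves labels that are almost tied. In many tasks each instance has one correct label, and annotators choose it more often than any particular wrong one. Their errors can still vary across instances, and the correct label need not receive a majority. It is natural to ask how small $d$ can be when the correct label leads by $h$. Nueve et al. (2024) study this trade-off between consistency and dimension for particular embeddings.

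Two upper bounds are available. Regressing onto nearly orthogonal codewords gives $d=O(h^{-2}\log K)$ and tolerates excess risk of order $h^2$ (Zhang & Scott, 2023). The quantile construction of Agarwal & Agarwal (2015) gives $d=O(1/h)$. However, it stores a whole label in one real number, so the excess risk it tolerates decays polynomially with $K$. To our knowledge, neither bound was known to be optimal among convex losses.

We resolve the trade-off with a loss that performs two dependent computations at once. One block of outputs screens out almost all labels, and a second block measures the probabilities of the survivors. The second measurement depends on the first, yet the loss is jointly convex.

Our contributions are as follows. 1) We determine the optimal dimension up to universal constants for all $K$, all $h\le 1/2$ and all $R\ge(420/h)^6$. 2) At the precision of random embeddings, $R=O(h^{-2})$, we reduce the dimension from $O(h^{-2}\log K)$ to $O(h^{-1}\log K)$. 3) We prove lower bounds that assume only convexity. They show that quantile losses have optimal dimension when precision is free, and that the costs $1/h$ and $\log K/\log R$ multiply when it is not. 4) We show that no linear label embedding can match our dependence on $h$.

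**Other related works** Shortlisting frequent items before measuring them is a classical idea in streaming (Misra & Gries, 1982), and one of our screens is a clipped Count-Min sketch (Cormode & Muthukrishnan, 2005). Compressed sensing of labels was introduced by Hsu et al. (2009). Our algorithmic contribution is to couple the two stages within one convex loss. Appendix A gives further discussion and credits.

## 2 SCALE: SCreened Adaptive Label Embedding

Throughout, $K\ge2$ and $0<h\le1/2$. An instance $X$ has a clean label $Y=Y(X)\in[K]$ and an observed label $\widetilde Y$. Let $p(X)$ be the conditional law of $\widetilde Y$, an element of the simplex $\Delta_K$. Define
$$\mathcal P_h:=\{p\in\Delta_K:\ \text{some } i \text{ has } p_i\ge p_j+h \text{ for all } j\ne i\},$$
and call this $i$ the *mode* of $p$.

**Assumption 1 (Massart noise).** Almost surely, $p(X)\in\mathcal P_h$ and its mode is $Y$.

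A *$d$-dimensional convex surrogate* consists of a convex set of reports $\mathcal W\subseteq\mathbb R^d$, convex losses $\ell_y:\mathcal W\to[0,\infty)$ for $y\in[K]$, and an arbitrary decoder $\psi:\mathcal W\to[K]$. Its regret is
$$\mathrm{Reg}(p,w):=\sum_yp_y\ell_y(w)-\inf_{w'\in\mathcal W}\sum_yp_y\ell_y(w').$$

- The surrogate is *$h$-calibrated* if $\inf\{\mathrm{Reg}(p,w):\psi(w)\neq\mathrm{mode}(p)\}>0$ for every $p\in\mathcal P_h$.
- For $R\ge1$, it is *$(h,R)$-calibrated* if its losses lie in $[0,1]$ and, for every $p\in\mathcal P_h$, $\mathrm{Reg}(p,w)<1/R$ implies $\psi(w)=\mathrm{mode}(p)$.

Let $d(K,h)$ and $d(K,h,R)$ be the least dimensions of such surrogates.

**Why does $R$ matter?** For a predictor $f$ with values in $\mathcal W$, write $\mathcal E(f):=\mathbb E\,\mathrm{Reg}(p(X),f(X))$ for its excess surrogate risk on the noisy labels. Under Assumption 1, Markov's inequality gives
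$$\mathbb P(\psi(f(X))\ne Y)\le R\cdot\mathcal E(f).\tag{1}$$
Thus $R$ converts estimation and optimization error into clean classification error. Requiring losses in $[0,1]$ prevents $R$ from being improved by rescaling.

### 2.1 Screened Losses

We first choose codewords that need to be distinguishable only within small sets.

**Lemma 1.** *Let $m\ge1$, $0<\sigma\le1/6$ and $n'\ge2m+4m\ln K/\ln(1/\sigma)$. There are unit vectors $a_1,\dots,a_K\in\mathbb R^{n'}$ such that each is at distance at least $\sigma$ from the span of any $m-1$ or fewer of the others.*

A report is a pair $w=(u,v)$. Given finite convex functions $A_y,B_y$ and constants $\kappa,\delta>0$, define the

> **Screened Loss:**
> $$L_y(u,v):=\max\big\{A_y(u),\ B_y(u)-\delta\langle a_y,v\rangle\big\}+\frac\kappa2\|u\|_2^2+\frac\delta2\|v\|_2^2.\tag{2}$$

The decoder computes a shortlist $\mathcal C(u)$ of at most $m$ labels and solves
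$$\hat q:=\arg\min_q\Big\|v-\sum_{y\in\mathcal C(u)}q_ya_y\Big\|_2 .$$
It returns a label maximizing $\hat q_y$, or label 1 if the shortlist is empty.

Label $y$ affects $v$ only when the second branch of (2) attains the maximum. The next lemma makes this precise.

**Lemma 2.** *Fix $p\in\Delta_K$ and a nonempty closed convex set $\mathcal U$. Let $(u^*,v^*)$ minimize $\sum_yp_yL_y$ over $\mathcal U\times\mathbb R^{n'}$.*

*(a) There are $\theta_y\in[0,1]$ and $g_y\in(1-\theta_y)\partial A_y(u^*)+\theta_y\partial B_y(u^*)$ with*
$$u^*=\mathrm{Proj}_{\mathcal U}\Big(-\frac1\kappa\sum_yp_yg_y\Big),\qquad v^*=\sum_y\theta_yp_ya_y.$$
*Here $\theta_y=1$ if the second branch is strictly larger at $(u^*,v^*)$, and $\theta_y=0$ if it is strictly smaller. In particular, $\|v^*\|_2\le1$.*

*(b) The excess risk of any $(u,v)\in\mathcal U\times\mathbb R^{n'}$ is at least $\frac\kappa2\|u-u^*\|_2^2+\frac\delta2\|v-v^*\|_2^2$.*

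*(c) Suppose $\theta_y=1$ whenever $p_y>\tau$. If $|\mathcal C(u)|\le m$ and $\mathcal C(u)\supseteq\{y:\theta_y>0\}$, then*
$$\max_yp_y-p_{\psi(u,v)}\le\max\{\tau,\ 2\|v-v^*\|_2/\sigma\}.$$

### 2.2 Two Label Screens

A screen must give $\theta_y=1$ to every frequent label while keeping the shortlist small. We use two designs.

> **Hash screen.** Fix maps $H_1,\dots,H_s:[K]\to[b]$. For a table $u\in[0,1]^{s\times b}$, let $\mu_y(u):=\frac1s\sum_iu_{i,H_i(y)}$. Set
> $$A_y=-2\mu_y,\qquad B_y=-\mu_y-\tfrac34,\qquad\mathcal C(u)=\{y:\mu_y(u)\ge\tfrac12\}.$$

At the optimum, each cell records a rescaled mass of the labels hashed to it, clipped at 1. A frequent label saturates all its cells, and few labels can have many nearly saturated cells.

> **Price screen.** Fix offsets $c_y\in[0,1]^n$ and an integer $t$. Let $\mathrm{top}_s(x)$ be the average of the $s$ largest entries of $x$. Set
> $$A_y(u)=\mathrm{top}_1(c_y-u),\qquad B_y(u)=\mathrm{top}_{4t}(c_y-u)+2\delta .$$
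> Let $\mathcal C(u)$ consist of the labels $y$ for which some interval of length $8\delta$ contains at least $t$ entries of $c_y-u$.

Here $u_j$ acts as the price of bin $j$, and each label sends its mass to its best bins. A frequent label cannot fit in a few bins, so prices adjust until it is indifferent among many. With random offsets, few labels can be nearly indifferent at the same time. Decreasing $\delta$ makes this test more selective, which trades precision for dimension.

**SCALE is not a linear embedding** A linear embedding targets $\sum_yp_ya_y$, in which every rare label interferes with the frequent ones. Our target $\sum_y\theta_yp_ya_y$ involves only $O(1/h)$ labels, whose identities can be read from $u$. Least squares then removes the interference exactly. Appendix C shows that linear embeddings need dimension $\Omega(h^{-2}\log K/\log(1/h))$.

## 3 Theoretical Guarantees of SCALE

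In this section, we state the optimal trade-off and then the upper and lower bounds behind it. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

### 3.1 The Optimal Dimension

**Theorem 1 (Main Theorem: Dimension, Gap and Precision).** *For all $K\ge2$, $0<h\le1/2$ and $R\ge(420/h)^6$,*
$$d(K,h,R)=\Theta\Big(\min\Big\{K,\ \frac1h\Big(1+\frac{\ln K}{\ln R}\Big)\Big\}\Big).$$
*Moreover, $d(K,h)=\Theta(\min\{K,1/h\})$.*

See Appendix B.1 for the proof. Informally, each output carries about $\log R$ usable bits, and the outputs together must be able to name about $1/h$ labels. This is so even though the decoder returns only one label and is never judged on tied distributions.

### 3.2 Guarantees of the Label Screens

Both screens satisfy a property stronger than $(h,R)$-calibration. Their normalized losses lie in $[0,1]$, and
$$\mathrm{Reg}(p,w)<1/R\quad\Longrightarrow\quad\max_yp_y-p_{\psi(w)}<h\qquad\text{for every }p\in\Delta_K.\tag{3}$$

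**Theorem 2 (Hash Screen).** *There is a screened loss of dimension $O(h^{-1}\ln K)$ satisfying (3) with $R=6\cdot10^4/h^2$.*

**Theorem 3 (Price Screen).** *For every $R\ge(420/h)^6$, there is a screened loss of dimension $O(h^{-1}(1+\ln K/\ln R))$ satisfying (3).*

The proofs are in Appendices B.3 and B.4. Both decoders scan the labels once and solve a least-squares problem in $O(1/h)$ unknowns. Taking expectations in (3) shows that the guarantee remains useful if Assumption 1 fails.

**Corollary 1.** *For either loss, (1) holds under Assumption 1. Without any noise assumption, the error of $\psi\circ f$ in predicting $\widetilde Y$ exceeds the Bayes error by at most $h+R\,\mathcal E(f)$.*

### 3.3 Limits of Convex Surrogates

**Theorem 4 (Lower Bounds).**

*(a) Every $h$-calibrated convex surrogate has $5d+6>\min\{K,1/h\}$.*

*(b) If $K\ge(2/h)^{32}$, every $(h,R)$-calibrated convex surrogate has*
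$$d\ge\frac{\ln K}{128\,h\ln(432R^2/h)}.$$

Counting one report per label gives only $d=\Omega(\log K/\log R)$, and it is not obvious that a report must describe any other label. A report could also certify that two labels are tied without naming either. The proof in Appendix B.5 handles both issues. We attach a small list of labels to each report, and use a fixed-point argument to find a distribution that avoids the list attached to one of its own near-optimal reports. This yields a short encoding of any set of about $1/h$ labels, which is impossible if there are too few reports.

## 4 Conclusions

We have determined how the dimension of a convex surrogate depends on the number of classes, the noise gap and the required precision. The characterization is tight for $R\ge(420/h)^6$. For $6\cdot10^4/h^2\le R<(420/h)^6$, our bounds differ by a factor $O(\log(1/h))$, and the optimum for smaller $R$ remains open. We have not optimized constants. As with other calibration results, the excess risk $\mathcal E(f)$ is measured against all predictors, so how well a given architecture approximates the optimal report is a separate question.

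# Appendix

Appendix A discusses earlier work in more detail. Appendix B contains the proofs of the theorems. Appendix C compares SCALE with linear embeddings.

## A Extended Related Works

*Output codes* (Dietterich & Bakiri, 1995) replace each label by a short codeword. Ramaswamy et al. (2018) use $\lceil\log_2K\rceil$ outputs for classification with abstention, which recovers the mode when it has a strict majority. Zhang & Scott (2023) show that low-coherence codewords incur no statistical penalty under Massart noise. Nueve et al. (2024) analyze embeddings onto the vertices of polytopes under low-noise conditions.

*Nonlinear statistics* were used for this purpose by Agarwal & Agarwal (2015). They estimate class probabilities coarsely from a vector of quantiles. With $O(1/h)$ quantiles, their argument already gives the upper bound on $d(K,h)$ in Theorem 1. The matching lower bound and the dependence on $R$ are our contributions.

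Several *proof techniques* are borrowed. The first branch of the price screen is a regularized relative of the tropical median, whose transportation interpretation is due to Comăneci & Joswig (2024). The shortlist bounds follow the standard union bound for random list-recoverable codes. Theorem 4(a) is a quantitative version of the subgradient method of Ramaswamy & Agarwal (2016). The symmetrization in Lemma 3 is classical (Stein, 1956). The connection between point-query sketches and the rank bound of Alon (2009), used in Appendix C, appears in Nelson et al. (2014).

## B Proofs for Theorems

We first derive the main theorem from Theorems 2–4. We then prove the lemmas and the remaining theorems in order.

### B.1 Proof for Theorem 1

*Upper bounds.* Theorem 3 gives the second term of the minimum. For the first, take $\mathcal W=\Delta_K$, which has dimension $K-1$, with $\ell_y(w)=\frac12\|w-e_y\|_2^2$ and the argmax decoder. The regret is $\frac12\|w-p\|_2^2$. It is at least $h^2/4$ when $p\in\mathcal P_h$ and the decoded label is wrong. Taking $R=\max\{K,(420/h)^6\}$ gives the upper bound on $d(K,h)$.

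*Lower bounds.* A single report cannot serve both $e_1$ and $e_2$, so $d\ge1$. Theorem 4(a) then gives $d\ge\min\{K,1/h\}/11$. This settles $d(K,h)$. It also settles $d(K,h,R)$ when $K<(2/h)^{32}$, because then $\ln K/\ln R<6$.

If $K\ge(2/h)^{32}$, we use $432/h\le R$ in Theorem 4(b) and obtain
$$d\ge\max\Big\{\frac1{11h},\ \frac{\ln K}{384\,h\ln R}\Big\}.\qquad\blacksquare$$

### B.2 Proofs for Lemmas 1 and 2

**Lemma 1.** Draw the $a_y$ independently and uniformly from the unit sphere. We use Lemma 2.2 of Dasgupta & Gupta (2003): for $\beta<1$, the squared projection of such a vector onto a fixed $j$-dimensional subspace is at most $\beta j/n'$ with probability at most $(e\beta)^{j/2}$.

The orthogonal complement of at most $m-1$ other codewords has dimension $j\ge n'/2$. Taking $\beta=\sigma^2n'/j\le2\sigma^2$, the probability that $a_y$ is within $\sigma$ of their span is at most
$$(2e\sigma^2)^{n'/4}<\sigma^{n'/4}\le K^{-m}.$$
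There are at most $K^m$ choices of $y$ and the set of other labels. A union bound completes the proof. $\blacksquare$

**Lemma 2.** The risk is the sum of a convex function and $\frac\kappa2\|u\|_2^2+\frac\delta2\|v\|_2^2$. This gives a unique minimizer and part (b).

The subdifferential of a maximum of two finite convex functions is the convex hull of the subdifferentials of the active branches. Each subgradient of the maximum in (2) therefore has the form $(g_y,-\delta\theta_ya_y)$, with $g_y$ and $\theta_y$ as stated. The first-order optimality conditions in $u$ and $v$ are exactly part (a).

For (c), put $q_y^*=\theta_yp_y$. The vector $v^*$ lies in the span of the shortlisted codewords, and $\sum_y\hat q_ya_y$ is the projection of $v$ onto that span. Lemma 1 gives, for each $y\in\mathcal C(u)$,
$$\sigma|\hat q_y-q_y^*|\le\Big\|\sum_{j\in\mathcal C(u)}(\hat q_j-q_j^*)a_j\Big\|_2\le\|v-v^*\|_2.$$
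Let $i$ maximize $p_i$. If $p_i\le\tau$, the claim is immediate. Otherwise $i\in\mathcal C(u)$ and $q_i^*=p_i$. The decoded label $j$ then satisfies $p_j\ge q_j^*\ge p_i-2\|v-v^*\|_2/\sigma$. $\blacksquare$

### B.3 Proof for Theorem 2

Set
$$k=\lceil2/h\rceil,\quad s=\lceil\log_2K\rceil,\quad b=2^{13}k,\quad m=96k,\quad\kappa=\frac1{ks},\quad\delta=\frac18,\quad\sigma=\frac16 .$$
Take $\mathcal U=[0,1]^{s\times b}$, codewords from Lemma 1 with the least allowed $n'$, and
$$\mathcal W=\{(u,v):u\in\mathcal U,\ \|u\|_1\le2ks,\ \|v\|_2\le1\},$$
where norms of tables are entrywise. The dimension is $sb+n'=O(h^{-1}\ln K)$. On $\mathcal W$ we have $L_y\in[-2,2]$, and we use $\ell_y=(L_y+2)/4$.

*The shortlist is small.* Draw all hash values independently and uniformly. Fix a set $D$ of $8ks$ cells, and say that $y$ is *covered* if at least $s/3$ of its $s$ cells lie in $D$. The expected number of its cells in $D$ is $s/1024$. By the Chernoff bound, $y$ is covered with probability at most $(3e/1024)^{s/3}\le4^{-s}$.

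The probability that $D$ covers $m$ labels is thus at most $(K4^{-s})^m\le2^{-96ks}$. The number of sets $D$ is at most $(1024e)^{8ks}<2^{96ks}$. We may therefore fix hash maps for which no such set covers $m$ labels.

For $(u,v)\in\mathcal W$, at most $8ks$ cells have value at least $1/4$. A label with $\mu_y(u)\ge1/2$ has at least $s/3$ of its cells among these. Hence $|\mathcal C(u)|<m$.

*Frequent labels pass the screen.* Fix $p$. Lemma 2(a) gives
$$u^*_{i,j}=\min\Big\{1,\ k\sum_{y:H_i(y)=j}(2-\theta_y)p_y\Big\}.$$
Each row sums to at most $2k$, so $(u^*,v^*)\in\mathcal W$. The second branch of (2) minus the first equals
$$\mu_y(u^*)-\tfrac34-\tfrac18\langle a_y,v^*\rangle.$$
If $p_y\ge1/k$, then $\mu_y(u^*)=1$, this difference is positive, and $\theta_y=1$. If $\theta_y>0$, the difference is nonnegative, so $\mu_y(u^*)\ge5/8$.

*Decoding.* Suppose $\mathrm{Reg}(p,(u,v))<h^2/(6\cdot10^4)$. Since $k\le2.5/h$, the excess risk for $L$ is less than $1/(2304k^2)$. Lemma 2(b) yields
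$$\|u-u^*\|_2\le\sqrt s/8,\qquad\|v-v^*\|_2\le1/(12k).$$
The first bound implies $|\mu_y(u)-\mu_y(u^*)|\le1/8$, so $\mathcal C(u)$ contains every label with $\theta_y>0$. Lemma 2(c) now gives $\max_yp_y-p_{\psi(u,v)}\le1/k<h$. $\blacksquare$

### B.4 Proof for Theorem 3

Set
$$k=\lceil13/h\rceil,\qquad\delta=R^{-1/3},\qquad t=\max\{16,\lceil24\ln K/\ln R\rceil\},$$
and let $n=kt$, $s=4t$, $m=8k$, $\kappa=1/n$ and $\sigma=\sqrt\delta$. Since $26\le k\le14/h$, we have
$$\delta\le(30k)^{-2},\qquad K\le\delta^{-t/8},\qquad s\le n/2.\tag{4}$$
Lemma 1 applies with $n'=9kt$, so the total dimension is $10kt$, as required. Take $\mathcal U=\mathbb R^n$ and $\mathcal W=[0,3]^n\times\{v:\|v\|_2\le1\}$. On $\mathcal W$ we have $L_y\in[-3,7]$, and we use $\ell_y=(L_y+3)/10$.

*The shortlist is small.* Draw all offsets $c_{y,j}$ independently and uniformly from $[0,1]$. For $u\in[0,3]^n$, let $\bar u$ be obtained by rounding each entry down to $\delta\mathbb Z$. There are at most $(4/\delta)^n<\delta^{-2n}$ possible $\bar u$.

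If $y\in\mathcal C(u)$, then $t$ entries of $c_y-\bar u$ lie in $[x,x+10\delta]$ for some $x\in\delta\mathbb Z\cap[-3-\delta,1]$. For fixed $y$ and $\bar u$, this event has probability at most
$$\frac5\delta\binom nt(10\delta)^t\le\frac5\delta(10ek\delta)^t\le\delta^{-t/8}\delta^{t/2},$$
by (4) and $t\ge16$. The events are independent across labels. The probability that $m$ of them occur is therefore at most
$$(K\delta^{3t/8})^m\le\delta^{tm/4}=\delta^{2n}.$$
A union bound over $\bar u$ lets us fix offsets with $|\mathcal C(u)|<m$ for all $u\in[0,3]^n$.

*Prices are bounded.* A subgradient of $\mathrm{top}_1$ is a probability vector supported on the maximal entries. A subgradient of $\mathrm{top}_s$ is a probability vector supported on entries at least as large as the $s$-th largest. It equals $1/s$ on every entry strictly larger than the $s$-th largest.

Fix $p$. By Lemma 2(a),
$$u^*=n\sum_yp_y\pi_y,\qquad\pi_y=(1-\theta_y)\pi_y'+\theta_y\pi_y'',\tag{5}$$
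where $\pi_y'$ and $\pi_y''$ are subgradients of $\mathrm{top}_1$ and $\mathrm{top}_s$ at $c_y-u^*$. Thus $u^*$ is nonnegative with mean 1, and at least $n/2\ge s$ of its entries are at most 2. The $s$-th largest entry of each $c_y-u^*$ is then at least $-2$.

If $u_j^*>0$, some $\pi_{y,j}$ is positive. This forces $c_{y,j}-u_j^*\ge-2$, and so $u_j^*\le3$. Consequently $(u^*,v^*)\in\mathcal W$.

*Frequent labels pass the screen.* Let $J$ be the set of maximal entries of $c_y-u^*$. If $|J|<s$, then
$$\sum_{j\in J}\pi_{y,j}=1-\theta_y+\theta_y|J|/s\ge|J|/s.$$
Some $\pi_{y,j}$ is then at least $1/s$, and (5) gives $p_y\le3s/n=12/k$.

Hence $p_y>12/k$ implies $|J|\ge s$. In that case $\mathrm{top}_s=\mathrm{top}_1$ at $c_y-u^*$. The second branch exceeds the first by at least $\delta$, so $\theta_y=1$.

*Decoding.* Suppose $\mathrm{Reg}(p,(u,v))<1/R=\delta^3$. The excess risk for $L$ is less than $10\delta^3\le\delta^2/(2k^2)$. Lemma 2(b) gives
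$$\|u-u^*\|_2^2\le t\delta^2,\qquad\|v-v^*\|_2\le\sqrt\delta/k.$$
If $\theta_y>0$, then $\mathrm{top}_1-\mathrm{top}_s\le3\delta$ at $c_y-u^*$. At least $s/2=2t$ entries are therefore within $6\delta$ of the maximum. At most $t$ entries move by more than $\delta$ when $u^*$ is replaced by $u$. So at least $t$ entries of $c_y-u$ lie in an interval of length $8\delta$, and $y\in\mathcal C(u)$.

Lemma 2(c) gives $\max_yp_y-p_{\psi(u,v)}\le12/k<h$. $\blacksquare$

### B.5 Proof for Theorem 4

We first restrict an arbitrary surrogate to a well-behaved set of reports.

**Lemma 3.** *Consider an $(h,R)$-calibrated surrogate of dimension $d$, and let $\varepsilon=1/(6R)$. There are an affine subspace of dimension $1\le d'\le d$, a norm on it with unit ball $\mathbb B$, and a compact convex set $P_0\subseteq\mathcal W$ in that subspace such that:*

1. *For every $p$, each minimizer of the risk over $P_0$ has regret at most $2\varepsilon$.*
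2. *Each $\ell_y$ is convex on a neighborhood of $P_0$ in the subspace, and is $(1/\varepsilon)$-Lipschitz on $P_0$.*
3. *For $0<\gamma\le1$, $P_0$ contains a $\gamma$-net of size at most $(6/\gamma)^d$.*

*Proof.* Choose finitely many reports whose loss vectors are $\varepsilon$-dense in sup norm among all loss vectors. Let $P$ be their convex hull, and work in its affine hull. This has dimension $d'\ge1$, since one report cannot have regret at most $\varepsilon$ for both $e_1$ and $e_2$.

We have $\int\mathrm{vol}(P\cap(x-P))\,dx=\mathrm{vol}(P)^2$, and the integrand vanishes outside $2P$. After a translation, $\mathbb B:=P\cap(-P)$ therefore has volume at least $2^{-d'}\mathrm{vol}(P)$. Put $P_0=(1-\varepsilon)P$, so that $P_0+\varepsilon\mathbb B\subseteq P$.

Convexity gives $\ell_y((1-\varepsilon)w)\le\ell_y(w)+\varepsilon$ for $w\in P$, which proves (1).

For $w,w'\in P_0$ at distance $\rho>0$, the point $w''=w'+\varepsilon(w'-w)/\rho$ lies in $P$, and $w'=(\varepsilon w+\rho w'')/(\varepsilon+\rho)$. Hence $\ell_y(w')-\ell_y(w)\le\rho/\varepsilon$, which proves (2).

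For (3), take a maximal $\gamma$-separated subset of $P_0$. The balls of radius $\gamma/2$ around its points have disjoint interiors and lie in $(1+\gamma/2)P$. Its size is at most $2^{d'}(1+2/\gamma)^{d'}\le(6/\gamma)^d$. $\blacksquare$

**Part (a).** We first reduce to finite $R$. Let $V(p)$ be the infimum of the risk, and let $V_i(p)$ be its infimum over reports not decoded as $i$. Both are finite and concave on $\Delta_K$. They are upper semicontinuous as infima of linear functions. They are also lower semicontinuous, as every finite concave function on a polytope is (Rockafellar, 1970, Theorem 10.2).

By calibration and compactness, there is $\zeta>0$ with $V_i(p)-V(p)\ge\zeta$ whenever $p\in\mathcal P_h$ has mode $i$. By compactness again, finitely many reports suffice to attain regret below $\zeta/2$ for every $p$. On their convex hull the losses are bounded, and wrongly decoded reports have regret at least $\zeta/2$. Rescaling gives an $(h,R)$-calibrated surrogate for some finite $R$, so Lemma 3 applies.

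Suppose $k:=5d+6\le\min\{K,1/h\}$. Let $p^\circ$ be uniform on $[k]$, and let $w$ minimize its risk over $P_0$. There are subgradients $g_y$ of $\ell_y$ at $w$ such that $-\sum_yp_y^\circ g_y$ lies in the normal cone of $P_0$ at $w$. Define
$$N=\Big\{\xi\in\mathbb R^k:\sum_y\xi_y=0,\ \sum_y\xi_yg_y=0\Big\}.$$
Every distribution in $p^\circ+N$ satisfies the same optimality condition, so $w$ has regret at most $2\varepsilon<1/R$ for it.

Let $\Pi$ be the orthogonal projection onto $N^\perp$. Its trace is at most $d+1$, so some $i\in[k]\setminus\{\psi(w)\}$ has $\Pi_{ii}\le(d+1)/(k-1)=1/5$. The vector $\xi=e_i-\Pi e_i\in N$ satisfies
$$\xi_i\ge\tfrac45,\qquad\sum_{j\ne i}\xi_j^2=\Pi_{ii}-\Pi_{ii}^2\le\tfrac4{25}.$$
Then $p=p^\circ+\frac5{2k}\xi$ has $p_i\ge3/k$ and $0\le p_j\le2/k$ for $j\ne i$. It belongs to $\mathcal P_h$ and has mode $i\ne\psi(w)$, a contradiction.

**Part (b).** Let $r=\lfloor1/(2h)\rfloor$, so that $1/(4h)\le r\le1/(2h)$. We may assume $d\le r\ln K$, since otherwise the claim holds. Apply Lemma 3, and put $\eta=\varepsilon^2$ and $\gamma=\eta/(4r)$. Take a $\gamma$-net $\mathcal N\subseteq P_0$ with
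$$|\mathcal N|\le(864rR^2)^d\le(432R^2/h)^d.\tag{6}$$
For $x\in\mathbb R^{d'}$, let $\nu(x)$ be a nearest net point, with ties broken in a fixed order.

Reserve a set $Z$ of $2r$ labels. The *core* of a distribution is its support outside $Z$. Call $p$ *admissible* if it is constant on $Z$ and its core has at most $r$ labels, each of mass at most $1/r$. For $z\in\mathcal N$, call $p$ *$z$-good* if it is admissible and $\mathrm{Reg}(p,z)<1/R$.

*Step 1: a frequent label that is not predicted needs a partner.* Fix $z\in\mathcal N$ and $y\notin Z\cup\{\psi(z)\}$. If some $z$-good $p$ has $p_y=1/r$, fix one and let $N_z(y)=\mathrm{core}(p)\setminus\{y\}$. In all other cases, set $N_z(y)=\emptyset$. For $y\notin Z\cup\{\psi(z)\}$, we claim that
$$p'\text{ is $z$-good and }p_y'=1/r\quad\Longrightarrow\quad\mathrm{core}(p')\cap N_z(y)\ne\emptyset.\tag{7}$$
Otherwise $(p+p')/2$ gives mass $1/r$ to $y$ and at most $1/(2r)$ to every other label. It lies in $\mathcal P_h$ with mode $y\ne\psi(z)$. Regret is convex in the distribution, so its regret at $z$ is below $1/R$. This contradicts calibration.

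Let $I_z(y')=\{y:y'\in N_z(y)\}$, and define the list
$$\Lambda_z=\{\psi(z)\}\cup\{y':|I_z(y')|>\sqrt K\}.$$
Since $\sum_{y'}|I_z(y')|\le(r-1)K$, we have $|\Lambda_z|\le r\sqrt K$.

*Step 2: smoothing the lists.* For $w\in P_0$, define
$$\varphi_y(w)=\frac{\mathrm{vol}\{x\in w+\eta\mathbb B:\ y\in\Lambda_{\nu(x)}\}}{\mathrm{vol}(\eta\mathbb B)}.$$
This function is continuous in $w$. For $z'\in\mathcal N$, let $E_{z'}$ be the set of labels $y$ with
$$\mathrm{vol}\{x\in z'+(\eta+\gamma)\mathbb B:\ y\in\Lambda_{\nu(x)}\}>\frac{\mathrm{vol}(\eta\mathbb B)}{4r}.$$
Because $w+\eta\mathbb B\subseteq\nu(w)+(\eta+\gamma)\mathbb B$,
$$\varphi_y(w)>\frac1{4r}\quad\Longrightarrow\quad y\in E_{\nu(w)}.\tag{8}$$
Summing the volumes over $y$ and using $d\le r\ln K$ gives
$$|E_{z'}|\le4r^2\sqrt K\Big(1+\frac1{4r}\Big)^d\le4r^2K^{3/4}=:M.$$
The hypothesis on $K$ ensures $\sqrt K\le M\le K$.

*Step 3: a distribution that avoids its own list.* Fix a set $S\subseteq[K]\setminus Z$ of size $r$. For $w\in P_0$, define an admissible distribution $p(w)$ by
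$$p_y(w)=\frac1r\min\big\{1,\ \max\{0,\ 2-4r\varphi_y(w)\}\big\}\qquad(y\in S),$$
with the remaining mass spread uniformly over $Z$.

Map $w$ to the set of minimizers over $P_0$ of the risk under $p(w)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $w$. Write $p=p(w)$. Lemma 3 gives $\mathrm{Reg}(p,w)\le2\varepsilon$.

Every $y\in\mathrm{core}(p)$ has $\varphi_y(w)<1/(2r)$. By a union bound, there is $x\in w+\eta\mathbb B$ such that $z:=\nu(x)$ satisfies $\Lambda_z\cap\mathrm{core}(p)=\emptyset$. Moreover, $\|z-w\|\le2\eta+\gamma\le3\varepsilon^2$. Hence $\mathrm{Reg}(p,z)\le5\varepsilon<1/R$, and $p$ is $z$-good.

Put $z'=\nu(w)$, and consider any $y\in S\setminus E_{z'}$. By (8), $p_y=1/r$. Thus $y\notin\Lambda_z$, and in particular $y\ne\psi(z)$. By (7), some $y'\in\mathrm{core}(p)$ lies in $N_z(y)$. This $y'$ differs from $y$ and lies outside $\Lambda_z$. We have shown that every $y\in S$ satisfies
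$$y\in E_{z'},\qquad\text{or}\qquad y\in I_z(y')\text{ for some }y'\in S\setminus\{y\}\text{ with }|I_z(y')|\le\sqrt K.\tag{9}$$

*Step 4: counting.* Consider an ordered tuple $(y_1,\dots,y_r)$ of distinct labels outside $Z$. Record the pair $(z,z')$ from Step 3 and a map $\pi:[r]\to\{0,\dots,r\}$. We set $\pi(i)=0$ if $y_i\in E_{z'}$. Otherwise $\pi(i)\neq i$ is the index of a partner of $y_i$ in (9).

The cycles of $\pi$ are disjoint and have length at least two. Mark the least index on each cycle, so that at most $r/2$ indices are marked. Given $(z,z',\pi)$, each marked entry has at most $K$ possible values. The unmarked entries can then be revealed in an order in which every $i$ has $\pi(i)=0$ or comes after $\pi(i)$. By (9), each has at most $M$ possible values.

There are at least $(K-3r)^r\ge(K/2)^r$ tuples. Therefore
$$(K/2)^r\le|\mathcal N|^2(r+1)^r(KM)^{r/2}.$$
Since $64r^4\le4/h^4\le K^{1/8}$, this gives
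$$|\mathcal N|^2\ge\Big(\frac{K^{1/4}}{64r^4}\Big)^{r/2}\ge K^{r/16}.$$
Combining with (6) yields $2d\ln(432R^2/h)\ge(r/16)\ln K$. The claim follows from $r\ge1/(4h)$. $\blacksquare$

## C Other Justifications: Comparing SCALE with Linear Embeddings

Call a surrogate *linear* if there is a matrix $G\in\mathbb R^{d\times K}$ such that the function $\mathrm{Reg}(p,\cdot)$ depends on $p$ only through $Gp$. This covers squared-loss and Bregman regression onto codewords, and every coordinatewise loss on a binary output code.

**Proposition 1.** *If $h\le1/20$ and $K\ge h^{-2}$, every $h$-calibrated linear surrogate has dimension $\Omega\big(h^{-2}\ln K/\ln(1/h)\big)$.*

*Proof.* Let $N=\{\xi:G\xi=0,\ \sum_y\xi_y=0\}$. Take $\xi\in N$ with $\|\xi\|_1=1/2$, and choose its sign so that $\xi_i=\|\xi\|_\infty=:\alpha$ for some $i$. Its positive and negative parts $\xi_+,\xi_-$ each have mass $1/4$. Pick $j$ with $\xi_j<0$, and put
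$$q=\Big(\frac38-\frac\alpha4\Big)e_i+\Big(\frac38+\frac\alpha4\Big)e_j.$$
The distributions $q+\xi_+$ and $q+\xi_-$ have the same regret function. Their modes are $i$ and $j$, each with gap at least $\alpha/2$. Calibration forces $\alpha<2h$. Thus $\|\xi\|_\infty\le4h\|\xi\|_1$ for all $\xi\in N$.

By $\ell_1$–$\ell_\infty$ duality, each $e_i$ is within $4h$ in sup norm of $N^\perp$, which has dimension at most $d+1$. Taking these approximations as rows and rescaling gives a $K\times K$ matrix of rank at most $d+1$, with unit diagonal and off-diagonal entries at most $8h$ in absolute value.

Alon (2009) proves that a $K\times K$ real matrix with unit diagonal and off-diagonal entries bounded in absolute value by $\beta\in[K^{-1/2},1/2)$ has rank $\Omega(\beta^{-2}\ln K/\ln(1/\beta))$. Taking $\beta=8h$ and using $d\ge1$ completes the proof. $\blacksquare$
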